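# High-accuracy sampling in any Bregman geometry with as few rounds as mirror descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a density proportional to $e^{-f}$ on a convex subset of $\mathbb R^d$, when the curvature of $f$ lies between $\mu$ and $\lambda$ times that of a known mirror function. Under this condition alone, mirror descent minimises $f$ in $\widetilde O(\kappa)$ iterations, where $\kappa=\lambda/\mu$. We show that $\widetilde O(\kappa)$ rounds of polynomially many first-order queries also suffice to sample. The result holds for every mirror function and needs no self-concordance, gradient bound or warm start. The dependence on the error tolerance is polylogarithmic, both in the number of rounds and in the number of queries. For $\kappa\le\sqrt d$, we prove a lower bound that matches up to logarithmic factors, even for an explicit self-concordant mirror function. Our method uses the geometry only as a preconditioner for computing the entire trajectory of a Euclidean Langevin chain.

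## 1 Introduction

Distributions over simplices, polytopes and cones of matrices are common in statistics. Their potentials are seldom well conditioned in the Euclidean sense, because the curvature tends to blow up at the boundary. Optimisation has a clean answer to this difficulty. Suppose that

$$
\mu\nabla^2\phi\preceq\nabla^2 f\preceq\lambda\nabla^2\phi \tag{1}
$$

for a known convex function $\phi$. Then mirror descent converges linearly, at a rate that depends only on $\kappa=\lambda/\mu$ (Bauschke et al., 2017; Lu et al., 2018). Neither the dimension nor the regularity of $\phi$ plays a role.

The corresponding sampling problem is to draw a point whose law is within total variation (TV) distance $\delta$ of the distribution $\Pi$ with density

$$
\pi(x)\propto e^{-f(x)},\qquad x\in\mathcal K,
$$

where $\mathcal K\subseteq\mathbb R^d$ is convex. Srinivasan, Wibisono and Wilson (2025) introduced the Metropolis-adjusted Preconditioned Langevin Algorithm (MAPLA) for this problem. They assume (1) with a general metric $\mathscr G$ in place of $\nabla^2\phi$. They also need self-concordance of $\mathscr G$, a bound $\beta$ on the local norm of $\nabla f$, and a warm start. Their bound on the number of steps grows as $d^3$, and it improves under stronger forms of self-concordance. This raises the question of whether the regularity of the geometry governs how many sequential accesses to $f$ are needed for sampling.

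We show that it does not. We count *rounds*, where in one round an algorithm evaluates $f$ and $\nabla f$ at polynomially many points chosen beforehand. **Condition (1) alone allows sampling in $\widetilde O(\kappa)$ rounds, and this is optimal for $\kappa\le\sqrt d$.**

MAPLA and mirror Langevin methods put the geometry into the covariance of the noise, so their analyses must control how quickly that covariance changes. We keep the noise Euclidean. Our method, the *Trajectory-Preconditioned Langevin Algorithm* (TPLA), has three steps.

1. Draw all the noise for a long run of the Langevin algorithm with a very small step size.
2. Regard the trajectory as the solution of one system of equations, and solve that system by a mirror-descent iteration. Each iteration costs one round.
3. Apply a single accept-reject test, which removes the bias.

The reason this works is that summation over the past is a monotone operator. Consequently step 2 converges at the rate of mirror descent, however long the trajectory is.

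| Method | Conditions besides (1) | Start | Rounds |
|---|---|---|---|
| MAPLA | self-concordant, symmetric, gradient bound | warm | $\max\{d^3,d\lambda,\beta^2\}/\mu$ |
| MAPLA | self-concordant$_{++}$, symmetric, gradient bound | warm | $\max\{d\beta,d\lambda,\beta^2\}/\mu$ |
| Dikin walk (Kook and Vempala, 2024) | self-concordant$_{++}$, symmetric | warm | $\max\{d,d\lambda\}/\mu$ |
| **Theorems 4.1 and 4.2** | **none** | **cold** | $\lambda/\mu$ |
| **Theorem 4.3 (lower bound)** | holds even with self-concordance | cold | $\min\{\lambda/\mu,\sqrt d\}$ |

*Table 1. Logarithmic factors are omitted. The first three rows are as summarised by Srinivasan et al. (2025), for $\mu,\beta\ge1$. Those methods use one query per round, while TPLA uses polynomially many.*

We also obtain $\widetilde O(1+\lambda\nu)$ rounds when $\mu=0$ and $\phi$ is a barrier with parameter $\nu$. For metrics that are not Hessians, we obtain $\widetilde O(\kappa^2)$ rounds.

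These are results about adaptivity. The polynomial number of queries per round has large degree, and we claim no improvement in the total number of queries. The work between rounds involves only $\phi$ and $\mathcal K$, and in general it is sequential. For separable geometries it can be parallelised too, and the entire algorithm then runs in parallel time $\widetilde O(\kappa)$.

**Organisation.** Section 2 reviews earlier work. Section 3 describes TPLA, and Section 4 states the guarantees and the lower bound. Section 5 contains the proofs, and Section 6 lists open questions. Appendix A collects elementary facts about log-concave densities.

## 2 Background and related work

In continuous time, the mirror Langevin diffusion (Zhang et al., 2020) converges at a dimension-free rate under the lower bound in (1) (Chewi et al., 2020). Its discretisations have been analysed under further conditions on $\phi$ (Zhang et al., 2020; Ahn and Chewi, 2021; Li et al., 2022; Srinivasan et al., 2024). The high-accuracy method of Chen et al. (2026) assumes self-concordance, a gradient bound, and exact simulation of the mirror Brownian motion. Another approach takes $\phi$ to be a log-Laplace transform (Gopi et al., 2023; Gu, Shi and Tian, 2026), and has led to $\widetilde O(m)$ iterations for polytopes with $m$ facets (Gu, Shi, Tian and Yang, 2026). We know of no earlier bound on the number of rounds that is polylogarithmic in $d$ under (1) alone.

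Much more is known for quadratic $\phi$. Liu and Chewi (2026) allow an additional known convex term in the potential. In the unconstrained case with $\kappa=2$, $d^{o(1)}$ queries in total suffice for constant accuracy (OpenAI, 2026).

The closest work to ours is on parallel Picard iteration (Shen and Lee, 2019; Anari et al., 2024; Zhou and Sugiyama, 2024). It gives polylogarithmically many rounds for well-conditioned Euclidean targets; see Dogariu (2026) for lower bounds. We take from it the idea of fixing the noise and iterating on the whole trajectory. Its contraction argument relies on a Euclidean Lipschitz constant for $\nabla f$, which (1) does not provide.

Several other ingredients are known. Our iteration is an instance of Bregman forward-backward splitting (Bùi and Combettes, 2021), and we analyse it with the usual three-point identity. The exact chain behind TPLA is the proximal sampler (Lee et al., 2021; Chen et al., 2022), which we apply to a Moreau envelope, a smoothing used for sampling by Brosse et al. (2017). Rejection on path space appears in Beskos and Roberts (2005) and Chen et al. (2026). Series estimators of a reciprocal appear in Booth (2007), and rounding by annealing in Lovász and Vempala (2006). What is new in our upper bound is the use of the mirror function as a preconditioner for a Euclidean trajectory.

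As for lower bounds, Dragomir et al. (2022) showed that mirror descent cannot be accelerated in general. Aguirre and Ostrovskii (2026) proved this for the entropy on the simplex. Our lower bound uses a similar geometry and applies to randomised, parallel samplers. Its staggered offsets follow Nemirovski (1994).

## 3 The Trajectory-Preconditioned Langevin Algorithm

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $B(x,r)$ is a closed ball. For signed measures, $\|\cdot\|_1$ is the total mass norm. The letters $c,C$ denote positive universal constants. The Bregman divergence of $u$ is $D_u(x,y)=u(x)-u(y)-\langle\nabla u(y),x-y\rangle$. For a closed convex function $F$ and $s>0$, the Moreau envelope is

$$
F_s(z)=\min_x\Big\{F(x)+\frac{\|x-z\|^2}{2s}\Big\},
$$

and the minimiser is $\operatorname{prox}_{sF}(z)$. We use the following standard facts.

- $F_s$ is convex, satisfies $F_s\le F$, and has the same minimum and minimisers as $F$.
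- $\nabla F_s(z)=(z-\operatorname{prox}_{sF}(z))/s$ is $1/s$-Lipschitz and belongs to $\partial F(\operatorname{prox}_{sF}(z))$.
- Proximal maps are $1$-Lipschitz, and $(F_s)_t=F_{s+t}$.

Let $F$ and $\psi$ be the closed convex functions that agree on $\operatorname{int}\mathcal K$ with $f$ and $\lambda\phi$ respectively, and that equal $+\infty$ outside $\mathcal K$. Put $u=\lambda\phi-f$. Thus $\psi$ is known, and one query gives $\nabla u$ at one point. The algorithm receives a point $x_\circ\in\operatorname{int}\mathcal K$ and a scale parameter $R$ (Definition 4.2).

Fix a step size $h>0$ and a number $s\ge h$. For $g\in(\mathbb R^d)^n$, define $(Mg)_i=sg_i+h\sum_{j<i}g_j$. Given $b\in(\mathbb R^d)^n$, consider the system

$$
x+Mg=b,\qquad g_i\in\partial F(x_i)\quad(1\le i\le n). \tag{2}
$$

Its unique solution is given by the recursion

$$
y_i=b_i-h\sum_{j<i}g_j,\qquad g_i=\nabla F_s(y_i),\qquad x_i=y_i-sg_i .
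$$

The following routine approximates this solution.

> **Algorithm 1 (trajectory solver).** Set $x_i^0=x_\circ$ for all $i$. For $k=1,\dots,K$:
>
> 1. In one round, obtain $\nabla u(x_i^{k-1})$ for all $i$.
> 2. Without further queries, sweep through $i=1,\dots,n$ and set
> $$y_i^k=b_i-h\sum_{j<i}g_j^k,\qquad x_i^k=\operatorname{prox}_{s\psi}\big(y_i^k+s\nabla u(x_i^{k-1})\big),\qquad g_i^k=\frac{y_i^k-x_i^k}{s}.$$

TPLA uses the parameters

$$
\begin{gathered}
\ell=\lceil\log_2(1/\delta)\rceil+C_0,\qquad \varepsilon=10^{-3}R^{-5},\qquad T=C_1R^6\ell,\qquad n=\lceil C_2(R\ell)^{26}\rceil,\\
h=T/n,\qquad \sigma=\varepsilon+h,\qquad \theta=\frac1{2\ell\sqrt n},\qquad K=\lceil C_3\kappa\log(\kappa R/\delta)\rceil .
\end{gathered}\tag{3}
$$

Here $C_0,\dots,C_3$ are sufficiently large universal integers, chosen in that order. In particular, $h\le\varepsilon$. Write $V=F_\varepsilon$. All the vectors $\xi$ below are independent standard Gaussians.

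> **Algorithm 2 (one trial of TPLA).**
>
> 1. Draw $z_0$ uniformly from $B(x_\circ,1/R)$. For $1\le i\le n$, let
> $$y_i=z_{i-1}+\sqrt h\,\xi_i,\qquad p_i=y_i-h\nabla F_\sigma(y_i),\qquad z_i=p_i+\sqrt h\,\xi_{i,0}.$$
> 2. Put $z_{i,0}=z_i$, and $z_{i,j}=p_i+\sqrt h\,\xi_{i,j}$ for $1\le j\le\ell$. Compute
> $$a_{i,j}=\min\big\{\theta,\,1-e^{-D_V(z_{i,j},p_i)}\big\},\qquad w_i=(1-a_{i,0})\sum_{m=0}^{\ell}\prod_{j=1}^m a_{i,j},\qquad W=\prod_{i=1}^n w_i .$$
> 3. Output $z_n$ with probability $\min\{1,W/2\}\,e^{V(z_n)-F(z_n)}$. Otherwise report failure.

TPLA runs $4\ell$ independent trials simultaneously. It returns the output of the successful trial with the smallest index, or $x_\circ$ if every trial fails. The sequence $(y_i)$ is the unadjusted Langevin algorithm for $F_\sigma$.

### 3.1 Examples of geometries

The function $\phi$ may be any self-concordant barrier for $\mathcal K$. It may also be the Shannon or von Neumann entropy, which are not self-concordant, or a quadratic combined with an arbitrary convex constraint $\mathcal K$.

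It can also be a cheap surrogate for $f$. When data are spread over many machines, one can build $\phi$ from the data held by the server, as in statistical preconditioning (Hendrikx et al., 2020). Our rounds are then rounds of communication.

### 3.2 Implementing TPLA

A trial calls Algorithm 1 in three successive batches.

**Generating the path.** Apply Algorithm 1 with $s=\sigma$ and

$$
b_i=z_0+\sqrt h\Big(\sum_{j\le i}\xi_j+\sum_{j<i}\xi_{j,0}\Big).
$$

The exact solution of (2) gives the path in step 1. The implementation uses $\hat y_i=b_i-h\sum_{j<i}g_j^K$ and $\hat z_i=\hat y_i-hg_i^K+\sqrt h\,\xi_{i,0}$.

**Computing the acceptance probability.** This stage receives only the path and fresh Gaussians. For $n=1$, Algorithm 1 provides the approximations

$$
g^K\approx\nabla F_s(b),\qquad f(x^K)+\frac s2\|g^K\|^2\approx F_s(b).
$$

The second batch uses $s=\sigma$ to recompute every $p_i$ from $y_i$. The third uses $s=\varepsilon$ to evaluate $V$ at all the points $p_i$ and $z_{i,j}$. Since $V_h=F_\sigma$, we have $p_i=\operatorname{prox}_{hV}(y_i)$, and hence

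$$
D_V(z,p_i)=V(z)-V(p_i)-\frac1h\langle y_i-p_i,z-p_i\rangle. \tag{4}
$$

Computed values of $a_{i,j}$ are clipped to $[0,\theta]$, and the computed value of $V(z_n)-F(z_n)$ is clipped to be at most $0$. A trial with $z_n\notin\operatorname{int}\mathcal K$ fails.

## 4 Guarantees for TPLA

### 4.1 Preliminaries

**Definition 4.1.** A *mirror function* is a differentiable convex function $\phi$ on an open convex set $\Omega$ such that $\|\nabla\phi(x_k)\|\to\infty$ whenever $x_k$ converges to a point of $\partial\Omega$.

The support $\mathcal K$ is closed and convex, with $\emptyset\ne\operatorname{int}\mathcal K\subseteq\Omega$. The main cases are $\Omega=\operatorname{int}\mathcal K$ and $\Omega=\mathbb R^d$. The potential $f$ is differentiable on $\Omega$, and $e^{-F}$ is integrable. We write $\bar F=F-\min F$.

**Definition 4.2.** For $R\ge d+1$, a point $x_\circ$ is an *$R$-centre* of $F$ if $\bar F\le R$ on $B(x_\circ,1/R)$ and $\{\bar F\le1\}\subseteq B(x_\circ,R)$.

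Every interior point is an $R$-centre for all sufficiently large $R$, so this definition only quantifies a cold start. It gives two bounds:

$$
\|\nabla f(x_\circ)\|\le R^2,\qquad \|x-x_\circ\|\le2R\,(1+\bar F(x))\quad\text{for all }x. \tag{5}
$$

The first follows from the gradient inequality on $B(x_\circ,1/R)$. For the second, let $x^\star$ minimise $F$. If $1<\bar F(x)<\infty$, then both $x^\star$ and $x^\star+(x-x^\star)/\bar F(x)$ lie in $\{\bar F\le1\}$.

An algorithm knows $\phi,\mathcal K,\mu,\lambda,x_\circ$ and $R$. A query at $x\in\Omega$ returns $f(x)$ and $\nabla f(x)$. The *width* is the largest number of queries in a round. We assume exact arithmetic and exact access to three *geometric operations*: testing membership in $\mathcal K$, evaluating $\phi$ and $\nabla\phi$, and minimising $\psi$ plus a positive definite quadratic. The last operation plays the role of the mirror step in optimisation.

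### 4.2 Main results

Throughout, $\delta\in(0,1/2)$. Unless stated otherwise, $0<\mu\le\lambda$, $\kappa=\lambda/\mu$, and the following form of (1) holds.

- **A1.** $f-\mu\phi$ is convex on $\Omega$.
- **A2.** $\lambda\phi-f$ is convex on $\Omega$.

**Targets of moderate scale.** We begin with TPLA itself.

**Theorem 4.1.** *Let $\phi$ be any mirror function, let $f$ satisfy A1 and A2, and let $x_\circ$ be an $R$-centre of $F$. The output of TPLA is within TV distance $\delta$ of $\Pi$. The algorithm uses*

$$
O\big(\kappa\log(\kappa R/\delta)\big)
$$

*rounds, each with $(R\log(2/\delta))^{O(1)}$ queries and geometric operations.*

**Targets of arbitrary scale.** A rounding procedure makes all dependence on $R$ polylogarithmic. This is our main result.

**Theorem 4.2.** *Under the same assumptions, there is an algorithm whose output is within TV distance $\delta$ of $\Pi$ and which uses*

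$$
O\big(\kappa\,\log R\,\log(\kappa R/\delta)\big)
$$

*rounds, each with $(d\log(R/\delta))^{O(1)}$ queries and geometric operations.*

**Optimality.** Let $\mathcal K=\{x\in\mathbb R_+^d:\sum_{i\le d}x_i\le1\}$, put $x_{d+1}=1-\sum_{i\le d}x_i$, and define

$$
H(x)=\sum_{i=1}^{d+1}x_i\log x_i,\qquad \phi(x)=10d\,H(x)-\sum_{i=1}^{d+1}\log x_i . \tag{6}
$$

This mirror function is self-concordant. Indeed, $\varphi(t)=10d\,t\log t-\log t$ satisfies $|\varphi'''|\le2\varphi''/t\le2(\varphi'')^{3/2}$.

**Theorem 4.3.** *Let $d\ge2$, let $\kappa,Q\ge1$, and let $\phi$ be given by (6). Consider the $C^2$ potentials with $\nabla^2\phi\preceq\nabla^2f\preceq\kappa\nabla^2\phi$ for which the centroid of $\mathcal K$ is a $Cd^2$-centre. Any randomised algorithm of width $Q$ that samples each of these targets to TV distance $1/2$ needs at least*

$$
\frac{c\,\min\{\kappa/\log d,\ \sqrt d\}}{\log(Qd)}-1
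$$

*rounds, even with unlimited computation between rounds.*

**Further settings.** The first two corollaries cover the remaining curvature regimes of Srinivasan et al. (2025). The concavity hypothesis in the first holds for every $\nu$-self-concordant barrier.

**Corollary 4.4 (no curvature lower bound).** *Let $\Omega=\operatorname{int}\mathcal K$, and suppose that $e^{-\phi/\nu}$ is concave. If $f$ is convex and satisfies A2, then Theorem 4.2 holds with $\kappa$ replaced by $1+\lambda\nu\log(8R/\delta)$.*

**Corollary 4.5 (general metrics).** *Let $\mathscr G$ be any map from $\Omega$ to positive definite matrices. Consider the class of twice differentiable potentials that satisfy $\mu\mathscr G\preceq\nabla^2f\preceq\lambda\mathscr G$ and the boundary condition of Definition 4.1. A single algorithm samples every target in this class with the round and query bounds of Theorem 4.2, with $\kappa^2$ in place of $\kappa$.*

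The boundary condition is automatic when the unit Dikin ellipsoids of $\mathscr G$ lie in $\Omega$, because $f$ then tends to infinity at $\partial\Omega$. Corollary 4.5 bounds queries only, since its proof selects a mirror function non-constructively.

**Corollary 4.6 (parallel time).** *In Theorem 4.1, suppose that $\mathcal K$ is a product of intervals and that $\phi$ is a sum of functions of single coordinates. Charge unit time for a query, an arithmetic operation, a scalar random draw, or a scalar geometric operation. Then TV error $\delta$ can be achieved in parallel time $O(\kappa\log^2(\kappa R/\delta))$ with $(\kappa R/\delta)^{O(1)}$ processors.*

#### 4.2.1 A discussion of the results

The assumptions play different roles here than in the analysis of MAPLA. There, A1 gives isoperimetry, while A2 and self-concordance limit the step size. Here, mixing follows from log-concavity alone. The chain is slow, but its length affects the number of rounds only through a logarithm. A1 and A2 are used only to solve (2), and that argument never compares Hessians at different points. This is why self-concordance is not needed.

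Theorems 4.1 and 4.3 show that, for $\kappa\le\sqrt d$, polynomial width and $R=d^{O(1)}$, the optimal number of rounds is $\kappa$ up to logarithmic factors. The lower bound concerns cold starts. It works by hiding the region where $f$ is small.

## 5 Proofs

Section 5.1 states the key lemmas, and Section 5.2 derives the upper bounds from them. The lemmas are proved in Section 5.3, the lower bound in Section 5.4, and the corollaries in Section 5.5.

### 5.1 A pathway to the upper bounds

The lemmas below are stated under the assumptions of Theorem 4.1. The first is the central one. Its rate does not depend on $n$, $h$, $s$ or $d$.

**Lemma 5.1.** *Let $(x,g)$ solve (2). Put $g_i^0=\nabla f(x_\circ)$, $v=b-x^0-Mg^0$ and $\eta_k^2=\kappa(1+1/\kappa)^{1-k}$. For $k\ge1$, the iterates of Algorithm 1 satisfy*

$$
\|g^k-g\|\le\eta_k\|v\|/s,
$$

*and $g_i^k$ depends on $b$ only through $b_1,\dots,b_i$. If $n=1$, then also*

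$$
0\le f(x^k)+\frac s2\|g^k\|^2-F_s(b)\le\frac{\eta_k^2\|v\|^2}{2s}.
$$

Write $Z_F=\int e^{-F}$ and $Z_V=\int e^{-V}$.

**Lemma 5.2.** *We have $Z_F\le Z_V\le2Z_F$. Moreover, $V(z)-\min F\ge\|z-x_\circ\|/(3R)-1$ for all $z$.*

The *output measure* of a trial assigns to a set $A$ the probability that the trial succeeds and returns a point of $A$.

**Lemma 5.3.** *If Algorithm 2 is evaluated exactly, its output measure $\mathsf m$ satisfies*

$$
\Big\|\mathsf m-\frac{Z_F}{2Z_V}\,\Pi\Big\|_1\le5\cdot2^{-\ell}.
$$

**Lemma 5.4.** *The output measure $\hat{\mathsf m}$ of the implementation in Section 3.2 satisfies $\|\hat{\mathsf m}-\mathsf m\|_1\le2^{-\ell}$.*

### 5.2 Complete proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* By Lemmas 5.2–5.4, $\|\hat{\mathsf m}-\alpha\Pi\|_1\le6\cdot2^{-\ell}$ for some $\alpha\in[1/4,1/2]$. A trial therefore succeeds with probability at least $1/5$. Conditionally on success, its law is within TV distance $C2^{-\ell}$ of $\Pi$. All $4\ell$ trials fail with probability at most $2^{-\ell}$. For large $C_0$, the total error is at most $\delta$.

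The three batches take $O(K)$ rounds, and each round involves $O(n\ell^2)$ points. ∎

*Proof of Theorem 4.2.* Increase $R$ to a power of two. We use a sequence of potentials

$$
F^{(j)}(x)=t_j\bar F(x)+\|x-x_\circ\|^2/r_j^2,\qquad 0\le j\le J .
$$

Start from $t_0=r_0=1/R$. Double $r_j$ until it equals $8R^2$, and then set it to $\infty$. After that, double $t_j$ until it equals $1$. Thus $J=O(\log R)$ and $F^{(J)}=\bar F$.

Each $F^{(j)}$ satisfies A1 and A2 with constants $1$ and $\kappa$, relative to the mirror function $t_j\mu\phi+\|x-x_\circ\|^2/r_j^2$. These conditions are preserved by affine changes of coordinates. The unknown additive constant in $\bar F$ does not affect TPLA.

Write $S_j(a)=\{F^{(j)}\le a\}$. We claim that

$$
0\le\min F^{(j)}\le1,\qquad F^{(j+1)}\le2F^{(j)},\qquad S_{j+1}(2)\subseteq2S_j(3)-S_j(3). \tag{7}
$$

The first statement follows by evaluating at $x_\circ$ or at a minimiser of $F$. The second is immediate. For the third, take $y\in S_{j+1}(2)$.

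- If $r_j$ is doubled, convexity gives $F^{(j)}((x_\circ+y)/2)\le\frac12+F^{(j+1)}(y)\le3$. Also $x_\circ\in S_j(3)$.
- If $r_j$ is set to $\infty$, then $\bar F(y)\le2R$. By (5), $\|y-x_\circ\|\le8R^2$, so $y\in S_j(3)$.
- If $t_j$ is doubled, then $y\in S_j(1)$.

We now find, for each $j$ in turn, coordinates in which a $Cd$-centre of $F^{(j)}$ is known. For $j=0$, the point $x_\circ$ works in the norm $R\|\cdot\|$.

Let $m$ and $\Sigma$ be the mean and covariance of the distribution proportional to $e^{-F^{(j)}}$. Suppose we have estimates with

$$
\|\Sigma^{-1/2}(\hat m-m)\|\le\tfrac1{20},\qquad \tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma. \tag{8}
$$

Measure distances in the norm $\|\Sigma^{-1/2}\cdot\|$. By (7) and Lemma A.1(3), $F^{(j+1)}\le10d+2$ on $B(m,1/9)$, and $S_{j+1}(2)\subseteq B(m,9d+27)$. Hence $\hat m$ is a $Cd$-centre of $F^{(j+1)}$ in the norm $\|\hat\Sigma^{-1/2}\cdot\|$, with $C$ independent of $j$.

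The empirical mean and covariance of $N=(d\log(R/\delta))^{O(1)}$ independent samples satisfy (8) with probability at least $1-\delta/(3J)$. To see this, pass to isotropic position, where each coordinate has exponential tails (Lovász and Vempala, 2007). Then truncate the coordinates and apply Hoeffding's inequality to each entry.

In each phase, we draw these samples simultaneously using Theorem 4.1, with tolerance $\delta/(3JN)$. At the end we draw one sample for $F^{(J)}$ with tolerance $\delta/3$. If an estimate is ever degenerate, we return $x_\circ$. Coupling with exact samples bounds the total error by $\delta$. Each phase takes $O(\kappa\log(\kappa R/\delta))$ rounds and has the stated width. ∎

### 5.3 Proving the key lemmas

#### 5.3.1 Proof of Lemma 5.1

For $x\in\mathcal K\cap\Omega$, we have

$$
\partial F(x)=\nabla f(x)+N_{\mathcal K}(x),\qquad \partial\psi(x)=\partial F(x)+\nabla u(x),
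$$

where $N_{\mathcal K}$ is the normal cone. Both subdifferentials are empty elsewhere. This follows from the sum rule applied to $f=\mu\phi+(f-\mu\phi)$, because a mirror function has no subgradients on $\partial\Omega$ (Rockafellar, 1970, Theorems 23.8 and 26.1). In particular, the solution of (2) and all the iterates lie in $\mathcal K\cap\Omega$, so the queries are valid.

Extend $F$, $f$, $\phi$ and $u$ to $(\mathbb R^d)^n$ by summing over the blocks. For any $w\in(\mathbb R^d)^n$,

$$
\langle w,Mw\rangle=\Big(s-\frac h2\Big)\|w\|^2+\frac h2\Big\|\sum_iw_i\Big\|^2\ge\frac s2\|w\|^2. \tag{9}
$$

By construction, $x^k+Mg^k=b=x+Mg$. Therefore

$$
\langle g^k-g,\,x^k-x\rangle\le-\frac s2\|g^k-g\|^2. \tag{10}
$$

We now bound the left-hand side from below. Optimality in the proximal step gives $g^k+\nabla u(x^{k-1})\in\partial\psi(x^k)$, blockwise. Hence

$$
q^k:=g^k+\nabla u(x^{k-1})-\nabla u(x^k)\in\partial F(x^k).
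$$

Put $\mathcal D_k=D_u(x,x^k)$ and $e_k=F(x^k)-F(x)-\langle g,x^k-x\rangle$. Both are nonnegative. Since $q^k-\nabla f(x^k)$ is a normal vector at $x^k$,

$$
\langle q^k-g,\,x^k-x\rangle
=e_k+F(x)-F(x^k)-\langle q^k,x-x^k\rangle
\ge e_k+D_f(x,x^k)\ge e_k+\frac{\mathcal D_k}{\kappa}.
$$

The last step uses $D_f\ge\mu D_\phi$ and $D_u\le\lambda D_\phi$. The three-point identity and the convexity of $u$ give

$$
\langle\nabla u(x^k)-\nabla u(x^{k-1}),\,x^k-x\rangle
=\mathcal D_k+D_u(x^k,x^{k-1})-\mathcal D_{k-1}\ge\mathcal D_k-\mathcal D_{k-1}.
$$

Adding these two inequalities and using (10), we obtain

$$
\frac s2\|g^k-g\|^2+e_k+\Big(1+\frac1\kappa\Big)\mathcal D_k\le\mathcal D_{k-1}. \tag{11}
$$

It remains to bound $\mathcal D_0$. We have $x-x^0=v-M(g-g^0)$. By convexity and (9),

$$
\frac{\mathcal D_0}{\kappa}\le D_f(x,x^0)\le\langle g-g^0,x-x^0\rangle
\le\|g-g^0\|\|v\|-\frac s2\|g-g^0\|^2\le\frac{\|v\|^2}{2s}.
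$$

Iterating (11) now gives

$$
\frac s2\|g^k-g\|^2+e_k\le\frac{\eta_k^2\|v\|^2}{2s}.
$$

This proves the first bound. When $n=1$, we have $x^k-x=-s(g^k-g)$ and $F_s(b)=F(x)+\frac s2\|g\|^2$. The left-hand side then equals $f(x^k)+\frac s2\|g^k\|^2-F_s(b)$, which proves the second bound. The claim about dependence on $b$ follows by induction on $k$ and $i$. ∎

#### 5.3.2 Proof of Lemma 5.2

Assume that $x_\circ=0$ and $\min F=0$. Given $z$, put $x=\operatorname{prox}_{\varepsilon F}(z)$. Then $F(x)\le V(z)$ and $\|z-x\|\le\sqrt{2\varepsilon V(z)}$. By (5), $\|z\|\le3R(1+V(z))$, which is the growth bound.

The inequality $Z_F\le Z_V$ holds because $V\le F$. For the other inequality, let $t=1/(10R)$, and let $E$ be the set of $z$ with $\|z-x\|\le t/R$. For $z\in E$, we can write $(1-t)z=(1-t)x+tw$ with $\|w\|\le1/R$. Hence

$$
F((1-t)z)\le F(x)+tR\le V(z)+\tfrac1{10},
$$

and so

$$
\int_Ee^{-V}\le e^{1/10}(1-t)^{-d}Z_F\le\tfrac54Z_F .
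$$

Outside $E$, we have $V>t^2/(2\varepsilon R^2)=5R>5d$. By Lemma A.1(1), the complement of $E$ carries at most one fifth of $Z_V$. Thus $Z_V\le(5/4)^2Z_F\le2Z_F$. ∎

#### 5.3.3 Proof of Lemma 5.3

Again assume that $x_\circ=0$ and $\min F=0$. Let $\Pi_V$ have density $e^{-V}/Z_V$.

**The exact chain.** One step of the proximal sampler draws $y\sim\mathcal N(z,hI)$, and then draws a new point from

$$
\mathcal T_y(dz')\propto\exp\Big(-V(z')-\frac{\|z'-y\|^2}{2h}\Big)dz'.
$$

Let $\rho_i$ be its law after $i$ steps, where $\rho_0$ is uniform on $B(0,1/R)$. We use two published results.

- A log-concave distribution satisfies a Poincaré inequality with constant $C_P\le C\,\mathbb E\|z\|^2$ (Kannan et al., 1995; Bobkov, 1999).
- If $\Pi_V$ satisfies a Poincaré inequality with constant $C_P$, then $\chi^2(\rho_n\|\Pi_V)\le(1+h/C_P)^{-2n}\chi^2(\rho_0\|\Pi_V)$ (Chen et al., 2022, Theorem 4).

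By Lemmas 5.2 and A.1(1), we may take $C_P=CR^4$. The growth bound gives $Z_V\le e\,d!\,(3R)^d\operatorname{vol}B(0,1)$. Also, $V\le R$ on the support of $\rho_0$. Hence

$$
\frac{d\rho_0}{d\Pi_V}\le e^{R+1}d!\,(3R^2)^d\le e^{CR^2}.
$$

Since $nh=C_1R^6\ell$, a large $C_1$ ensures that

$$
\|\rho_n-\Pi_V\|_1\le2^{-\ell}. \tag{12}
$$

**The weights reproduce this chain.** Condition on all the randomness of the first $i-1$ steps and on $y_i$. By (4), the density of $\mathcal T_{y_i}$ relative to $\mathcal N(p_i,hI)$ is proportional to $e^{-D_V(\cdot,p_i)}$.

We have $0\le D_V(p_i+\sqrt h\,\xi,p_i)\le h\|\xi\|^2/(2\varepsilon)$. The clipping at $\theta$ is therefore active with probability at most

$$
\mathbb P\big(\|\xi\|^2>2\varepsilon\theta/h\big)\le2^{d/2}e^{-\varepsilon\theta/(2h)}\le2^{-\ell}/n .
$$

The last inequality holds for large $C_2$, because (3) gives $\varepsilon\theta/h\ge c\sqrt{C_2}\,(R\ell)^2/C_1$.

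Let $\bar a\le\theta\le1/2$ be the conditional mean of $a_{i,0}$. Let $\widetilde{\mathcal T}_{y_i}$ be the conditional law of $z_i$, reweighted by $(1-a_{i,0})/(1-\bar a)$. The clipping estimate gives

$$
\|\widetilde{\mathcal T}_{y_i}-\mathcal T_{y_i}\|_1\le4\cdot2^{-\ell}/n .
$$

The variables $a_{i,0},\dots,a_{i,\ell}$ are conditionally independent and identically distributed. Summing a geometric series, we get the conditional identity

$$
\mathbb E\big[w_i\mathbf 1\{z_i\in A\}\big]=(1-\bar a^{\ell+1})\,\widetilde{\mathcal T}_{y_i}(A). \tag{13}
$$

Since $n\theta^{\ell+1}\le2^{-\ell}$, the right-hand side is a sub-probability kernel within $5\cdot2^{-\ell}/n$ of $\mathcal T_{y_i}$. Define $\mathsf m_W(A)=\mathbb E[W\mathbf 1\{z_n\in A\}]$. Replacing the $n$ kernels one at a time gives

$$
\|\mathsf m_W-\rho_n\|_1\le5\cdot2^{-\ell}. \tag{14}
$$

**The total weight is rarely large.** Each $w_i$ lies in $[1-2\theta,1+2\theta]$, and by (13) its conditional mean is at most $1$. Hoeffding's lemma, applied successively, gives

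$$
\mathbb E W^\ell\le\mathbb E\exp\Big(\ell\sum_i(w_i-1)\Big)\le e^{2n\ell^2\theta^2}=e^{1/2}.
$$

Consequently,

$$
\mathbb E(W-2)_+\le2^{1-\ell}\,\mathbb EW^\ell\le4\cdot2^{-\ell}. \tag{15}
$$

By (12), (14) and (15), the measure $A\mapsto\mathbb E[\min\{1,W/2\}\mathbf 1\{z_n\in A\}]$ is within $5\cdot2^{-\ell}$ of $\Pi_V/2$. Multiplication by $e^{V-F}\le1$ does not increase this distance. It turns the two measures into $\mathsf m$ and $\frac{Z_F}{2Z_V}\Pi$. ∎

#### 5.3.4 Proof of Lemma 5.4

Write $\eta=\eta_K$, which is at most $1$ for large $C_3$. Let $P$ denote a quantity bounded by $C(R\ell)^C$, which may change from line to line.

**The path.** By (5), the vector $v$ in Lemma 5.1 satisfies $\mathbb E\|v\|^2\le P$. Hence $\mathbb E\|g^K-g\|^2\le\eta^2P$.

Since $g_j^K$ depends only on $b_1,\dots,b_j$, the points $\hat y_1,\dots,\hat y_i$ determine $b_1,\dots,b_i$, and therefore $g_i^K$. Given the past of the computed path, $\hat y_i$ has law $\mathcal N(\hat z_{i-1},hI)$, and $\hat z_i$ has law $\mathcal N(\hat y_i-hg_i^K,hI)$. The exact chain has the same transitions, with $\nabla F_\sigma(\hat y_i)$ in place of $g_i^K$. Moreover,

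$$
\|g_i^K-\nabla F_\sigma(\hat y_i)\|\le\|g_i^K-g_i\|+\frac h\sigma\sum_{j<i}\|g_j^K-g_j\|\le\sqrt n\,\|g^K-g\| .
$$

By the chain rule, the KL divergence of the computed path law from the exact one is at most $\frac12hn^2\,\mathbb E\|g^K-g\|^2$. By Pinsker's inequality, their TV distance is at most $\eta P$. At this cost, we may assume that the second stage receives an exact path.

**The acceptance probability.** Let $\Xi$ be one plus the largest norm of the Gaussian vectors in the trial, so that $\mathbb E\,\Xi^2\le P$. The map $\operatorname{prox}_{hV}$ is $1$-Lipschitz and fixes a point of $B(x_\circ,R)$. Hence all the points $y_i$, $p_i$ and $z_{i,j}$ lie within $P\Xi$ of $x_\circ$. We also have $\|\nabla V(z)\|\le(\|z-x_\circ\|+R)/\varepsilon$.

By Lemma 5.1, the second batch finds each $p_i$ to within $\eta P\Xi$. By Lemma 5.1, this gradient bound and (4), the third batch finds $V(z_n)$ and every $a_{i,j}$ to within $\eta P\Xi^2$.

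On the range $0\le a_{i,j}\le1/2$, each partial derivative of $\log W$ has absolute value at most $2$. The function $t\mapsto\min\{1,e^t\}$ is $1$-Lipschitz. The acceptance probability is therefore computed to within $\eta P\Xi^2$.

Taking expectations gives $\|\hat{\mathsf m}-\mathsf m\|_1\le\eta P$. This is at most $2^{-\ell}$ for large $C_3$. ∎

### 5.4 Proof of Theorem 4.3

In this section, subscripts on $x$ denote coordinates. Set

$$
\Lambda=1+\log(d+1),\qquad
N=\Big\lfloor\min\Big\{\frac{\kappa-1}{3\Lambda},\frac{\sqrt d}8\Big\}\Big\rfloor .
$$

If $N<2$, the claim is trivial for small $c$. Otherwise, put $L=2N\Lambda$ and $\gamma=1/(4N^2)$.

**The hard potentials.** For $a>0$, define $\Psi(a,b)=(b-a)^3/b^2$ if $b>a$, and $\Psi(a,b)=0$ otherwise. This function is $C^2$. It is jointly convex, because it is the perspective of $t\mapsto(1-t)_+^3$ on $\{b>0\}$ and vanishes on $\{b<a\}$. For $b>a$,

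$$
\partial_{aa}\Psi=\frac{6(b-a)}{b^2}\le\frac3{2a},\qquad
\partial_b\Psi=\Big(1-\frac ab\Big)^2\Big(1+\frac{2a}b\Big).
$$

On this range $\partial_{bb}\Psi>0$. The derivative $\partial_b\Psi$ increases from $0$ to $1$ and equals $1/2$ at $b=2a$.

Choose distinct indices $i_1,\dots,i_N\in\{1,\dots,d+1\}$ uniformly at random. For $2\le k\le N$, define

$$
\chi_k(x)=\min_{s\in\mathbb R}\Big\{-s+\sum_{j=1}^k\Psi(x_{i_j},\,s-j\gamma)\Big\},\qquad f_k=\phi+10dL\,\chi_k .
$$

The target potential is $f=f_N$.

The minimiser $s^\star$ is the unique solution of $\sum_j\partial_b\Psi=1$. By the implicit function theorem, $\chi_k$ is $C^2$. It is convex, being a partial minimum of a convex function. Freezing $s$ at $s^\star$ gives an upper bound that touches $\chi_k$ at $x$, so $\nabla^2\chi_k\preceq\frac32\nabla^2H$. Therefore

$$
\nabla^2\phi\preceq\nabla^2f\preceq(1+3L/2)\nabla^2\phi\preceq\kappa\nabla^2\phi .
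$$

We also have $s^\star\le3$, so $-3\le\chi_k\le0$. On the ball of radius $1/(Cd^2)$ around the centroid, every coordinate is at least $1/(2d+2)$. On that ball, $f-\min f\le Cd^{3/2}\log d\le Cd^2$. The centroid is therefore a $Cd^2$-centre.

**Two small coordinates hide all later indices.** Call a position $j$ *light at $x$* if $x_{i_j}<\gamma/2$. Suppose that two positions $j_1<j_2\le k$ are light at $x$. At $s=(j_2+1)\gamma$, each of them contributes more than $1/2$ to $\sum_j\partial_b\Psi$. The minimisers defining $\chi_k(x)$ and $\chi_N(x)$ are thus both smaller than $(j_2+1)\gamma$. In that range, every term with $j>j_2$ vanishes. Since lightness is an open condition,

$$
f_N=f_k\ \text{ in a neighbourhood of }x,\qquad \chi_N(x)\ge-(N+1)\gamma\ge-\frac1{2N}. \tag{16}
$$

**A true sample rarely has two light positions.** Let $E$ be the set of points with at least two light positions, and let

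$$
U=H+L\chi_N-\inf(H+L\chi_N).
$$

Taking $s=\min_jx_{i_j}$ shows that $\chi_N(x)\le-\min_jx_{i_j}$. Approaching the point with mass $1/N$ on each chosen index, and using $H\le0$, we see that the infimum is at most $-L/N$. By (16) and $H\ge-\log(d+1)$, on $E$ we have

$$
U\ge\frac L{2N}-\log(d+1)=1 .
$$

The density of $\Pi$ is proportional to $e^{-10dU}\prod_ix_i$. Substitute $(x+\hat x)/2$ for $x$ in its normalising integral, use convexity, and let $U(\hat x)\to0$. The Jacobian is $2^{-d}$, and the product of the coordinates loses a factor of at most $2^{d+1}$. Hence $\mathbb E_\Pi e^{5dU}\le2^{2d+1}$, and

$$
\Pi(E)\le2^{2d+1}e^{-5d}\le\tfrac18. \tag{17}
$$

**An algorithm with few rounds outputs a point of $E$.** Let $m=\lceil\log_2(32QN)\rceil$, and split the positions into consecutive blocks of length $m$. Suppose that the algorithm uses $r$ rounds, where $(r+1)m\le N$. Fix its random seed, and count its output as a query in round $r+1$.

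Consider a modified run, in which round $t$ is answered using $f_{tm}$. In this run, the queries of round $t$ depend only on the first $t-1$ blocks. Any point has at most $2/\gamma=8N^2\le d/8$ coordinates of size at least $\gamma/2$. Each new index is uniform over at least $d/2$ possibilities. A given query of round $t$ therefore has fewer than two light positions in block $t$ with probability at most

$$
m\,4^{-(m-1)}\le4\cdot2^{-m}.
$$

There are at most $QN$ queries. With probability at least $7/8$, each has two light positions in the block belonging to its round. On this event, (16) shows by induction on $t$ that the modified run coincides with the true run, and its output lies in $E$.

Averaging over the seed, there is a choice of indices for which the output lies in $E$ with probability at least $7/8$. By (17), the TV error on that instance is at least $3/4$. An algorithm with error at most $1/2$ must therefore have $r+1>N/m$, which is the stated bound. ∎

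### 5.5 Proofs of the corollaries

*Proof of Corollary 4.4.* Normalise $\phi(x_\circ)=0$, and set $L=\log(8R/\delta)$, $q=\phi/(\nu L)$ and $w=e^{-\phi/\nu}$. The potential $F'=\bar F+q$ satisfies A1 and A2 with condition number $1+\lambda\nu L$.

The function $w$ is concave and positive on $\operatorname{int}\mathcal K$, and $w(x_\circ)=1$. Hence $w\ge1/2$ on $B(x_\circ,1/(2R))$, and $w(x)\le1+R\|x-x_\circ\|$. By (5),

$$
q\ge-2-\frac{\log(1+\bar F)}L\ge-2-\frac{\bar F}2. \tag{18}
$$

Thus $F'\ge\bar F/2-2$ everywhere, and $F'\le R+1$ on $B(x_\circ,1/(2R))$. By (5) again, $x_\circ$ is a $CR^2$-centre of $F'$.

Draw $x$ from the distribution proportional to $e^{-F'}$, and accept it with probability $\min\{1,e^{q(x)-1}\}$. By Lemma A.1(1), $F'(x)\le R+5d$ with probability at least $4/5$. In that case $\bar F(x)\le14R$, and (18) gives $q(x)\ge-3$. The acceptance probability is therefore at least a universal constant.

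The accepted point has density proportional to $\pi\min\{1,e^{1-q}\}$, so its law is within TV distance $\Pi(q>1)$ of $\Pi$. Let $t=e^{-L}$. By concavity, $w\ge t$, and hence $q\le1$, on $(1-t)\mathcal K+tx_\circ$. By Lemma A.1(2), this set has $\Pi$-measure at least $(1-t)^de^{-tR}\ge1-\delta/4$.

It now suffices to run $N=O(\log(2/\delta))$ such trials simultaneously, using Theorem 4.2 with tolerance $\delta/(4N)$. ∎

*Proof of Corollary 4.5.* Before making any query, fix one member $\phi$ of the class. Every member $f$ satisfies $\kappa^{-1}\nabla^2\phi\preceq\nabla^2f\preceq\kappa\nabla^2\phi$, so Theorem 4.2 applies with condition number $\kappa^2$. ∎

*Proof of Corollary 4.6.* Run TPLA with tolerance $\delta/2$. Only the sweeps in the first batch need attention, since the other operations are pointwise, or are sums and products. A sweep has the form

$$
y_{i+1}^k=y_i^k-hg_i^k+b_{i+1}-b_i .
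$$

After the queries of round $k$, each coordinate of $g_i^k$ is a known function of the same coordinate of $y_i^k$.

Round every $y_i^k$ to the grid $x_\circ+\zeta\mathbb Z^d$ as it is produced. The sweep is then exact for a right-hand side $b+\Delta^k$ with $\|\Delta^k\|\le P\zeta$, where $P$ is as in Section 5.3.4. The iterate $g_i^k$ still depends only on $b_1,\dots,b_i$.

Inequality (10) gains the term $\|\Delta^k\|\|g^k-g\|$. Hence (11) holds with $s/4$ in place of $s/2$, and with $\|\Delta^k\|^2/s$ added on the right. Iterating gives

$$
\|g^k-g\|\le P\big(\eta_k\|v\|+\sqrt\kappa\,\zeta\big).
$$

With $\zeta=(\kappa R/\delta)^{-C}$, the proof of Lemma 5.4 applies unchanged. The same bound and Markov's inequality show that, with probability at least $1-\delta/2$, all the rounded points lie within $(\kappa R/\delta)^{O(1)}$ of $x_\circ$.

On this event, each coordinate of a sweep is a composition of $n$ maps on a grid of polynomial size. Tabulate these maps simultaneously, and compose them by a parallel prefix computation. Each round then takes time $O(\log(\kappa R/\delta))$. ∎

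## 6 Conclusion

Under the assumptions of mirror descent, high-accuracy sampling takes the same number of rounds as mirror descent, up to logarithmic factors. For $\kappa\le\sqrt d$, no sampler of polynomial width does substantially better. When polynomially many simultaneous queries are allowed, self-concordance, gradient bounds and warm starts are therefore not needed for a nearly dimension-free guarantee.

Three questions remain. The first is how small the width can be made while keeping $\widetilde O(\kappa)$ rounds. The second is whether the $\kappa^2$ in Corollary 4.5 can be reduced to $\kappa$, ideally by an algorithm that only evaluates $\mathscr G$. The third is whether linear dependence on $\kappa$ remains necessary from a warm start.

## A Addendum

The following facts are standard. We include proofs in the form needed above.

**Lemma A.1.** *Let $X\in\mathbb R^d$ have density proportional to $e^{-U}$, where $U$ is closed and convex with $\min U=0$.*

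1. *We have $\mathbb Ee^{U(X)/2}\le2^d$. In particular, $\mathbb P(U(X)>5d)\le1/5$ and $\mathbb E\,U(X)^2\le Cd^2$.*
2. *If $U(y)\le a$ and $0<t<1$, then the density of $(1-t)X+ty$ is at most $(1-t)^{-d}e^{ta}$ times the density of $X$.*
3. *If $X$ has mean zero and identity covariance, then $B(0,1/9)\subseteq\{U\le5d\}$ and $\{U\le3\}\subseteq B(0,3d+9)$.*

*Proof.* (1) If $U(x^\star)=0$, then $U((x+x^\star)/2)\le U(x)/2$. Integrating gives $\int e^{-U/2}\le2^d\int e^{-U}$. The other two bounds follow from Markov's inequality.

(2) This follows from $U((1-t)x+ty)\le U(x)+ta$ and a change of variables.

(3) A log-concave variable with mean zero and variance one is nonnegative with probability at least $1/e$, and its density is at most $1$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). It therefore exceeds $1/9$ with probability greater than $1/5$. If the closed convex set $\{U\le5d\}$ missed a point of $B(0,1/9)$, a separating hyperplane would contradict (1).

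For the second inclusion, take $y\ne0$ with $U(y)\le3$, and set $t=1/(2d+6)$. The density ratio in (2) is at most $2$, so

$$
t^2\|y\|^2\le\mathbb E\Big\langle(1-t)X+ty,\ \frac y{\|y\|}\Big\rangle^2\le2 .
$$

Hence $\|y\|\le3d+9$. ∎
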